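# The information cost of random parameters in regulatory motifs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regulatory motifs with random kinetic parameters have been found numerically to transmit almost as much information as optimized ones. Here we determine how general this is for one controller regulating $N$ conditionally independent targets, with the input distribution optimized for each motif. We study the smallest gap between the optimal capacity and the mean capacity of an ensemble with independent, identically distributed parameters. In the small noise approximation, this gap is at most half a bit for all response functions, and its worst-case value tends to $0.371\ldots$ bits as $N$ grows. For the exact Shannon capacity of targets with monotone likelihood ratio, it is below $2.25$ bits at every noise level and every $N$, and it can exceed $0.66$ bits. These bounds allow the parameter distribution to depend on $N$. If one distribution must serve all sizes from $10\ln N_{\max}$ to $N_{\max}$, the worst-case gap for such targets is $\log_2(\ln N_{\max}/\ln\ln N_{\max})+O(1)$.

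## I. Introduction

Molecular noise limits the number of states that a regulator can impose on its targets. This number is measured by the capacity of the regulatory channel, and the kinetic parameters that maximize it have been computed for several elementary circuits [1,2]. It is then natural to ask how much a cell gains by tuning each parameter separately.

Crisanti, De Martino and Fiorentino [3] approached this question through ensembles of motifs in which the parameters of $N$ targets are quenched random variables. Working at small noise, they derived approximations for the mean and the distribution of the capacity. For Hill responses with uniformly distributed dissociation constants, they observed that the mean lies within a few per cent of the optimum and moves towards it as $N$ increases. Their expansion gives no analytical access to the optimum, so this comparison was numerical. They also proposed extending the picture beyond small noise.

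Related evidence comes from the broad optima of particular models [2,4,5] and from the good performance of random receptor arrays [6]. At finite noise, optimal populations of monotone units have been characterized when their dynamic ranges do not overlap [7]. We know of no earlier bound, uniform over models, on the number of bits lost to random parameters at finite noise.

Here we prove such a bound for targets with monotone likelihood ratio, and we find the sharp asymptotic constant in the small noise approximation. We also construct examples that mark the limits of these results. In one of them, no fixed parameter distribution stays within a bounded number of bits of the optimum as $N$ grows.

Sections II and III describe the model and state the results. Upper bounds on the gap are derived in Sec. IV and lower bounds in Sec. V. Section VI discusses what remains open.

## II. Background

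As in [2,3], a controller with level $x\in\mathcal X\subset\mathbb R$ regulates $N$ targets that respond independently:

$$P(\boldsymbol g|x)=\prod_{i=1}^N P_{\theta_i}(g_i|x).\tag{1}$$

The parameters $\theta_i$ belong to a set $\Theta$, which we call the *library*. Repetitions are allowed. The capacity $I^\star$ of a motif is the supremum of $I(x;\boldsymbol g)$ over input distributions, which may be taken to have finite support [8]. We write $\log$ for $\log_2$.

If a target has mean response $\bar g_\theta(x)$ and small variance $\sigma^2_\theta(x)$, the capacity is approximated [2] by

$$\log Z,\qquad Z=\int_{x_{\min}}^{x_{\max}}\Big[\sum_i f_{\theta_i}(x)\Big]^{1/2}dx,\qquad f_\theta=\frac{(\bar g_\theta')^2}{2\pi e\,\sigma_\theta^2}.\tag{2}$$

We take (2) as the definition of the *small noise capacity*, and allow the $f_\theta$ to be any nonnegative measurable functions. The model simulated in [3] is

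$$\bar g(x)=\frac{x^h}{x^h+K^h},\qquad \sigma^2(x)=\frac{\bar g(x)+x\,\bar g'(x)^2}{M_{\max}}.\tag{3}$$

For the exact capacity we need an assumption expressing that each target is an activator or a repressor. We call a target *monotone* if it has monotone likelihood ratio. That is, its output is real and its densities, with respect to some reference measure, satisfy

$$P(g|x)P(g'|x')-P(g'|x)P(g|x')\ge0\quad\text{for all }x<x',\ g<g',\tag{4}$$

or else satisfy the reverse inequality throughout. A library is monotone if all its targets are. It may mix the two signs.

Poisson, binomial and constant-variance Gaussian outputs with monotone mean satisfy this condition, which is preserved in cascades [9]. In particular, it covers the following counting model. Each target registers a Poisson number $b$ of controller molecules, with mean $M_{\max}x$. It then makes a Poisson number of products, with mean $M_{\max}\bar g(b/M_{\max})$. The rescaled output has the mean and variance (3) to leading order in $1/M_{\max}$. A Gaussian channel with input-dependent variance, by contrast, need not satisfy (4).

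## III. Problem statement and proof strategy

Let $I^\star_{\rm opt}(N)$ be the supremum of the capacity over motifs with $N$ targets from $\Theta$. We always assume it is finite. If the parameters are drawn independently from a distribution $Q$, the gap is

$$\Delta_N(Q)=I^\star_{\rm opt}(N)-\langle I^\star\rangle_Q .$$

The average is quenched and, as in [3], the input is optimized for each realization. The unavoidable cost of randomness, in the worst library, is

$$G_N=\sup_\Theta\,\inf_Q\,\Delta_N(Q).$$

Here $G_N$ refers to the exact capacity and to monotone libraries. We write $G_N^{\rm sn}$ for the same quantity with the small noise capacity and all libraries. Let $\kappa_N=\mathbb E\sqrt{\mathrm{Bin}(N,1/N)}$.

**Theorem 1 (small noise).** *There is an absolute constant $c$ such that, for every $N$,*

$$-\log\kappa_N\le G^{\rm sn}_N\le\min\Big\{\frac12,\,-\log\kappa_N+\frac cN\Big\}.$$

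*Consequently*

$$\lim_{N\to\infty}G_N^{\rm sn}=-\log\Big(\frac1e\sum_{k\ge1}\frac{\sqrt k}{k!}\Big)=0.371\ldots$$

*The lower bound is approached within the model (3), with a common large Hill index, a suitable input range, and $K$ free in $[x_{\min},x_{\max}]$.*

**Theorem 2 (any noise).** *For the exact capacity and monotone libraries,*

$$G_N\le\log(4+2/e)<2.25\quad\text{for every }N,\qquad\liminf_{N\to\infty}G_N\ge\log\frac e{e-1}>0.66 .$$

*If (4) is weakened to stochastic monotonicity of the output in $x$, the worst-case gap is infinite already for $N=2$.*

**Theorem 3 (one distribution for many sizes).** *For the exact capacity and monotone libraries, as $N_{\max}\to\infty$,*

$$\sup_\Theta\,\inf_Q\,\max_{10\ln N_{\max}\le N\le N_{\max}}\Delta_N(Q)=\log\frac{\ln N_{\max}}{\ln\ln N_{\max}}+O(1).$$

*A single library of on/off targets gives the lower bound for all large $N_{\max}$. In that library, $\limsup_N\Delta_N(Q)=\infty$ for every $Q$.*

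The upper bounds share one strategy. We divide the distinguishable states of a nearly optimal motif among its targets, and then sample targets according to their shares. Such shares are familiar from the theory of fractionally subadditive functions [10].

At small noise the shares follow from the concavity of the square root. The limit of $\kappa_N$ is the Poisson concavity ratio of Barman, Fawzi and Fermé [11], and the annealed upper bound is essentially their estimate. Theorem 1 adds the quenched average and sharpness within (3).

The main work concerns finite noise, where there is no formula like (2). We replace $Z$ by the expected number of blocks in a random partition of the input range, and show that its logarithm determines the capacity within two bits.

## IV. Analytical results

### A. Sampling from a given motif

Let $w$ be a probability vector on $M$ labels. Draw $r$ labels $i_1,\dots,i_r$ independently from $w$, with $1\le r\le M$, and let $n_i$ count the occurrences of $i$. We claim that

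$$\Big\langle\log\sum_iw_i\sqrt{n_i}\Big\rangle\ge\log\frac rM-\frac12,\tag{5}$$

$$\Big\langle\log\sum_iw_i\min(n_i,2)\Big\rangle\ge\log\frac rM-\log\Big(1+\frac1{2e}\Big).\tag{6}$$

Both sums have the form $\sum_{l=1}^r w_{i_l}/d(n_{i_l})$, with $d(n)=\sqrt n$ and $d(n)=\max(1,n/2)$ respectively. Put $t=1/(Mw_{i_1})$, so that $\langle t\rangle\le1$. By concavity of the logarithm and exchangeability of the draws, each left-hand side is at least

$$\log(r/M)-\big\langle\log[t\,d(n_{i_1})]\big\rangle .$$

Given $i_1$, the count $n_{i_1}$ is stochastically at most $1+B$, where $B\sim\mathrm{Bin}(M,w_{i_1})$. This variable has mean $1/t$ and satisfies $\Pr(B=0)\le e^{-1/t}\le t/e$. Moreover,

$$\max\Big(1,\frac{1+B}2\Big)=\frac{1+B+\mathbf 1_{B=0}}2 .$$

The conditional mean of $t\,d(n_{i_1})$ is therefore at most

$$\sqrt{t(1+t)}\qquad\text{and}\qquad\tfrac12(1+t+t^2/e)$$

in the two cases. Both functions have increasing concave logarithms on $t>0$. For the second, this follows from $(1+2t/e)^2\ge(2/e)(1+t+t^2/e)$. Applying Jensen's inequality first given $i_1$ and then over $i_1$, we may set $t=1$. This yields (5) and (6).

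### B. Small noise capacity

Take a motif with $0<Z<\infty$, and write $f_i=f_{\theta_i}$ and $F=\sum_if_i$. The shares

$$w_i=\frac1Z\int_{F>0}\frac{f_i}{\sqrt F}\,dx$$

sum to one. Let $Z(\boldsymbol n)$ refer to the motif with $n_i$ copies of target $i$. Concavity gives $(\sum_in_if_i/F)^{1/2}\ge\sum_i\sqrt{n_i}\,f_i/F$. Multiplying by $\sqrt F$ and integrating,

$$Z(\boldsymbol n)\ge Z\sum_iw_i\sqrt{n_i}.\tag{7}$$

Start from a motif arbitrarily close to the optimum and let $Q=\sum_iw_i\delta_{\theta_i}$. Then (5), with $r=M=N$, gives $G_N^{\rm sn}\le1/2$. The sharper bound for large $N$ is derived from (7) in Appendix B.

### C. Exact capacity

#### 1. Overlaps

Fix a motif with $M$ monotone targets and inputs $x_1<\dots<x_m$. The Bhattacharyya overlaps of target $i$ and of the whole motif are

$$\rho_i(j,k)=\int\sqrt{P_{\theta_i}(g|x_j)P_{\theta_i}(g|x_k)}\,dg,\qquad\rho=\prod_i\rho_i .$$

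We use monotonicity only through the inequality

$$\rho_i(s,k)\le\rho_i(s,j)\,\rho_i(j,k),\qquad s\le j\le k.\tag{8}$$

This is an instance of Karlin's composition formula [9]. To check it, let $\alpha,\beta,\gamma$ be the square roots of the densities at $x_s,x_j,x_k$. By (4), the two brackets in

$$\iint[\alpha(g)\beta(g')-\alpha(g')\beta(g)]\,[\beta(g)\gamma(g')-\beta(g')\gamma(g)]\,dg\,dg'$$

have the same sign. Expanding the product shows that the integral equals $2[\rho_i(s,j)\rho_i(j,k)-\rho_i(s,k)]$.

Two bounds relate overlaps to information. They hold for any channel and any input probabilities $\pi_j$, and both are proved in Appendix A. The first is the classical cutoff rate bound [8],

$$I\ge-\log\sum_{j,k}\pi_j\pi_k\,\rho(j,k).\tag{9}$$

For the second, consider a random partition of $\{1,\dots,m\}$ into blocks of consecutive indices. Suppose that any two indices $j<k$ share a block with probability at most $\rho(j,k)^2$. Then

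$$I\le\log\mathbb E[\text{number of blocks}].\tag{10}$$

#### 2. A random partition of the inputs

We give each target two *clocks*, and set $\rho_a=\rho_i$ for both clocks $a$ of target $i$. The first block starts at index $1$. Whenever a block starts at $s$, all clocks draw fresh independent times $T_a\in\{s+1,\dots,m,\infty\}$ with

$$\Pr(T_a>k)=\rho_a(s,k),\qquad s\le k\le m.$$

This defines a distribution, because $\rho_a(s,s)=1$ and, by (8), $\rho_a(s,k)$ is nonincreasing in $k$. The next block starts at $\min_aT_a$. The construction stops when this minimum is infinite.

Let $\nu(s)$ be the probability that a block starts at $s$. The expected number of blocks is $R=\sum_s\nu(s)$. A block that starts at $s$ contains $k\ge s$ with probability $\rho(s,k)^2$, so

$$\sum_{s\le k}\nu(s)\,\rho(s,k)^2=1,\qquad k=1,\dots,m.\tag{11}$$

By (8) and (11), the probability that $j<k$ share a block is

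$$\sum_{s\le j}\nu(s)\rho(s,k)^2\le\rho(j,k)^2\sum_{s\le j}\nu(s)\rho(s,j)^2=\rho(j,k)^2 .$$

Hence (10) applies, and every input distribution on $x_1,\dots,x_m$ satisfies

$$I\le\log R.\tag{12}$$

#### 3. Dividing the blocks among the targets

Assign each block to the clock whose time started it, breaking ties uniformly at random. Assign the first block to a uniformly random clock. For a set $S$ of clocks, let $\nu_S(j)$ be the probability that a block assigned to a clock in $S$ starts at $j$. Put $\rho_S=\prod_{a\in S}\rho_a$. The central estimate is

$$\sum_{j\le k}\nu_S(j)\,\rho_S(j,k)\le1\qquad\text{for all }S\text{ and }k.\tag{13}$$

The idea is that, by (8), restarting a clock can only delay it. This is the "new better than used" comparison from the theory of replacement policies [12].

To prove (13), let $W(j,k)$ be the probability that no block assigned to $S$ starts in $(j,k]$, given that a block starts at $j$. It does not depend on the past or on the assignment of the block at $j$. We show by downward induction on $j$ that $W(j,k)\ge\rho_S(j,k)$.

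Both sides equal one for $j=k$. For $j<k$, let $T$ be the smallest time drawn at $j$ by a clock outside $S$, with $T=\infty$ if there is no such clock. If $T=t\le k$ and all clocks in $S$ exceed $t$, the next block starts at $t$ and is not assigned to $S$. By independence, the induction hypothesis and (8),

$$
\begin{aligned}
W(j,k)&\ge\sum_{j<t\le k}\Pr(T=t)\,\rho_S(j,t)\,W(t,k)+\Pr(T>k)\,\rho_S(j,k)\\
&\ge\rho_S(j,k).
\end{aligned}
$$

Now $\nu_S(j)W(j,k)$ is the probability that $j$ is the last start in $[1,k]$ of a block assigned to $S$. These events are disjoint for different $j$, which proves (13).

Let $Rw_i$ be the expected number of blocks assigned to the two clocks of target $i$. The $w_i$ sum to one, and by symmetry each of the two clocks receives $Rw_i/2$ blocks on average.

Consider the motif with $n_i$ copies of target $i$. Let $S$ contain $\min(n_i,2)$ of the clocks of each target $i$. The overlap of this motif is $\prod_i\rho_i^{n_i}\le\rho_S$, and

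$$R_S:=\sum_j\nu_S(j)=\frac R2\sum_iw_i\min(n_i,2).$$

If $R_S>0$, use the input $\pi_j=\nu_S(j)/R_S$. By (13) and the symmetry of $\rho_S$, the double sum in (9) is at most $2/R_S$. The capacity of the new motif thus satisfies

$$2^{I^\star(\boldsymbol n)}\ge\frac R4\sum_iw_i\min(n_i,2),\tag{14}$$

which is trivially true also when $R_S=0$. This is the finite-noise counterpart of (7).

Taking all $n_i=1$ gives a characterization of the capacity itself. If $R^\star$ is the supremum of $R$ over finite sets of inputs, every monotone motif satisfies

$$\log R^\star-2\le I^\star\le\log R^\star .\tag{15}$$

#### 4. Mean capacity

Given $\varepsilon>0$, choose the motif and its inputs so that $I\ge I^\star_{\rm opt}(M)-\varepsilon$. Let $Q_M=\sum_iw_i\delta_{\theta_i}$. By (12), (14) and (6), a motif of $r$ targets drawn from $Q_M$, with $1\le r\le M$, has

$$\langle I^\star\rangle\ge I^\star_{\rm opt}(M)+\log\frac rM-\log\Big(4+\frac2e\Big)-\varepsilon.\tag{16}$$

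Setting $r=M=N$ and letting $\varepsilon\to0$ proves the upper bound in Theorem 2.

### D. One distribution for many sizes

Apply (12) and (14) to a nearly optimal motif of size $N$, keeping only the $M$ targets with the largest shares. This gives

$$I^\star_{\rm opt}(M)\ge I^\star_{\rm opt}(N)+\log(M/N)-2,\qquad 1\le M\le N.\tag{17}$$

Let $J$ be the least integer with $J^J\ge N_{\max}$, so that $J\sim\ln N_{\max}/\ln\ln N_{\max}$. Choose the $Q_M$ so that the last two terms of (16) cost at most $3$ bits, and set

$$Q=\frac1J\sum_{j=1}^JQ_{J^j}.$$

Let $10\ln N_{\max}\le N\le N_{\max}$, with $N_{\max}$ large. One of the sizes $M=J^j$ satisfies $N/J<M\le N$. Put $r=\lceil N/(2J)\rceil\le M$, and condition on the component of $Q$ from which each target is drawn. Discarding targets cannot increase the capacity.

If at least $r$ targets come from $Q_M$, we keep $r$ of them. By (16) and (17), the conditional mean capacity is at least

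$$I^\star_{\rm opt}(N)+\log(r/N)-5\ge I^\star_{\rm opt}(N)-\log J-6 .$$

By the Chernoff bound, the opposite event has probability at most $e^{-N/(8J)}$. On that event we keep only the first target. By (16) with $r=1$ and (17) with $M=1$, its mean capacity is at least

$$I^\star_{\rm opt}(1)-J\log J-3\ge I^\star_{\rm opt}(N)-2J\log J-5 .$$

Therefore

$$\Delta_N(Q)\le\log J+6+(2J\log J+5)\,e^{-N/(8J)} .$$

The last term tends to zero, since $J\log J=O(\ln N_{\max})$ and $e^{-N/(8J)}\le(\ln N_{\max})^{-5/4+o(1)}$. This proves the upper bound in Theorem 3.

## V. Examples

### A. Steep Hill functions

Fix $N$. Consider (3) with a common index $h$, input range $[1,h^{3N/h}]$, and $K$ free in that range. With $s=(x/K)^h$,

$$\frac{2\pi e}{M_{\max}}f_K(x)=\Big[x+x^2\,\frac{(1+s)^3}{h^2s}\Big]^{-1}.\tag{18}$$

Write $x=h^{3u/h}$, with $u\in[0,N]$, and $K=h^{(3t+2)/h}$. Then $s=h^{3(u-t)-2}$, and $(1+s)^3/(h^2s)$ lies between one and eight times

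$$\max\{h^{-3(u-t)},\,h^{6(u-t-1)}\}.$$

As $h\to\infty$, we have $x\to1$ uniformly. The function (18) is bounded by one and tends to the indicator of $t<u<t+1$. The convergence is uniform as long as $u-t$ stays away from $0$ and $1$. Hence, uniformly over motifs,

$$\frac{Z}{Z_0}=\int_0^N\sqrt{n(u)}\,du+o(1),\qquad Z_0=\frac{3\ln h}{h}\sqrt{\frac{M_{\max}}{2\pi e}},$$

where $n(u)$ counts the intervals $(t_i,t_i+1)$ that contain $u$. The admissible choice $t_i=i-1$ makes the integral equal to $N$.

Under any $Q$, the count $n(u)$ has distribution $\mathrm{Bin}(N,p(u))$, with $\int_0^Np\,du\le1$. The function $p\mapsto\mathbb E\sqrt{\mathrm{Bin}(N,p)}$ is increasing and concave, being the Bernstein polynomial of such a function. The mean of the integral is thus at most $N\kappa_N$. Since $\langle\log Z\rangle\le\log\langle Z\rangle$, we obtain $\inf_Q\Delta_N(Q)\ge-\log\kappa_N-o(1)$. This is the lower bound in Theorem 1.

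### B. Noiseless switches

Let $x\in\{0,\dots,N\}$ be a copy number, and let the library consist of the switches $g=\mathbf 1_{x\ge K}$ for $K=1,\dots,N$. A motif with $D$ distinct thresholds has capacity $\log(1+D)$. If $Q$ gives weight $q_K$ to threshold $K$, concavity yields

$$\langle D\rangle=\sum_K[1-(1-q_K)^N]\le N[1-(1-1/N)^N].$$

Consequently

$$G_N\ge\log\frac{1+N}{1+N[1-(1-1/N)^N]}\longrightarrow\log\frac e{e-1}.$$

This is the lower bound in Theorem 2. It shows that the half-bit bound of Theorem 1 fails for the exact capacity.

### C. Stochastically increasing outputs

Let $x\in\{0,\dots,m^2-1\}$, with two types of target. Type A outputs $\lfloor x/m\rfloor$. Type B outputs $x+1$ with probability $1/4$ and $0$ otherwise. Both outputs are stochastically increasing in $x$, but type B violates (4).

The uniform input is optimal for each of the motifs AA, AB and BB. Their capacities are $\log m$, $\frac54\log m$ and $\frac78\log m$. Independent sampling produces AB with probability at most $1/2$, so every $Q$ has

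$$\Delta_2(Q)\ge\tfrac18\log m .$$

Letting $m\to\infty$ completes the proof of Theorem 2.

### D. A library that no fixed distribution can follow

Let $x\in[0,1]$. For each $j\ge1$, *family* $j$ contains the $j!$ targets

$$g=B\,\mathbf 1_{x\ge K},\qquad K\in\Big\{\frac1{j!},\frac2{j!},\dots,1\Big\}.$$

Here the noise $B\in\{0,1\}$ is independent of $x$, with $\Pr(B=1)=1/j!$. These targets are monotone. Higher families offer finer thresholds but respond less often.

We examine the sizes $N=(l!)^2$ with $l\ge2$. A designed motif can contain $l!$ copies of every member of family $l$. The overlap between the inputs $k/l!$ and $k'/l!$ is then

$$(1-1/l!)^{\,l!\,|k-k'|/2}\le e^{-|k-k'|/2}.$$

Since $\sum_{d\in\mathbb Z}e^{-|d|/2}<5$, the bound (9) with uniform input on these $l!$ points gives

$$I^\star_{\rm opt}(N)\ge\log(l!/5).$$

Now let $Q$ give total weight $q_j$ to family $j$. Let $D$ count the distinct thresholds among the targets with $B=1$. Given all the variables $B$, the output takes at most $1+D$ values. Revealing these variables cannot lower the information, so

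$$\langle I^\star\rangle\le\log(1+\mathbb ED),$$

where the expectation covers both parameters and noise.

Family $j$ contributes at most $\min(j!,\,Nq_j/j!)$ to $\mathbb ED$. Using $1+\sum_{j<l}j!\le2(l-1)!$, we find

$$1+\mathbb ED\le2(l-1)!+q_l\,l!+\frac{l!}{l+1}\le l!\Big(q_l+\frac3l\Big).$$

Hence

$$\Delta_N(Q)\ge-\log\big[5(q_l+3/l)\big].\tag{19}$$

Let $L$ be the largest integer with $(L!)^2\le N_{\max}$, so that $L\sim\ln N_{\max}/(2\ln\ln N_{\max})$. Some $l\in(L/2,L]$ has $q_l\le2/L$. For large $N_{\max}$, the size $N=(l!)^2$ lies between $10\ln N_{\max}$ and $N_{\max}$, and (19) gives $\Delta_N(Q)\ge\log(L/40)$. This completes the proof of Theorem 3.

## VI. Discussion

The near-optimality observed in [3] has a counterpart that does not depend on Hill kinetics, on large $N$, or on small noise. For independent targets with monotone likelihood ratio, tuning each target separately gains less than $2.25$ bits over tuning their common distribution, however large the capacity is. Equation (15) also provides a substitute for the small noise formula. On any input grid, $R$ is obtained by solving the triangular system (11).

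The distributions in our upper bounds are built from nearly optimal motifs. The bounds therefore give no guarantee for a distribution chosen in advance, such as the uniform one. Theorem 3 shows that even the dependence on $N$ cannot be removed, although its cost grows very slowly. Our examples are extreme by design and concern differences in bits. They do not conflict with the relative differences reported in [3] for a particular smooth model.

The asymptotic constant in Theorem 1 is sharp, and Theorem 3 is sharp up to an additive constant. We have not determined the best constant in Theorem 2. It lies between $\log[e/(e-1)]$ and $\log(4+2/e)$, and two bits of the upper bound come from the comparison (15). We expect the true value to be nearer the lower end. Closing this interval would matter in practice, because the capacities of real regulatory elements are only a few bits.

## Appendix A. Bounding information by overlaps

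Discard inputs of zero probability. Let $p_j$ be the density of $P(\cdot|x_j)$ with respect to the output distribution, and let $\mathsf E$ denote integration against that distribution. Then $\sum_j\pi_jp_j=1$, so the $p_j$ are bounded. In this appendix information is measured in nats.

The bound (9) follows from the inequalities of Jensen and Cauchy–Schwarz:

$$-I=2\sum_j\pi_j\mathsf E\big[p_j\ln p_j^{-1/2}\big]\le2\ln\mathsf E\sum_j\pi_j\sqrt{p_j}\le\ln\mathsf E\Big(\sum_j\pi_j\sqrt{p_j}\Big)^2 .$$

For (10), represent the input as a nondecreasing, right-continuous step function of a uniform variable $u\in[0,1)$. Write $p_u$ and $\rho(u,v)$ accordingly. We first show that

$$I\le\iint_{0<u<v<1}\frac{1-\rho(u,v)^2}{v-u}\,du\,dv.\tag{A1}$$

For two equiprobable inputs, this is the known bound of $1-\rho^2$ bits [13]. General estimates of information through Hellinger distances were developed by Haussler and Opper [14]. The feature of (A1) that we need is that it contains no model-dependent constant.

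Set $A_{uv}=\int_u^vp_s\,ds$ and

$$D_u(v)=\mathsf E\Big[p_u\ln\frac{(v-u)\,p_u}{A_{uv}}\Big].$$

Here and below, integrands containing the factor $p_u$ are zero where $p_u=0$. Since $A_{01}=1$ and $\partial_uA_{u1}=-p_u$,

$$\int_0^1p_u\ln A_{u1}\,du=-1=\int_0^1\ln(1-u)\,du .$$

These two contributions cancel in the integral of $D_u(1)$, leaving

$$\int_0^1D_u(1)\,du=\int_0^1\mathsf E[p_u\ln p_u]\,du=I .$$

Fix $u$. For some $\delta>0$, the function $s\mapsto p_s$ is constant on $[u,u+\delta]$. Thus $D_u(u+\delta)=0$, and $A_{uv}\ge\delta p_u$ for $v\ge u+\delta$. This justifies differentiation under the integral:

$$D_u(1)=\int_{u+\delta}^1\Big(\frac1{v-u}-\mathsf E\,\frac{p_up_v}{A_{uv}}\Big)dv .$$

By Cauchy–Schwarz,

$$\rho(u,v)^2\le\mathsf E\Big[\frac{p_up_v}{A_{uv}}\Big]\,\mathsf E[A_{uv}]=(v-u)\,\mathsf E\,\frac{p_up_v}{A_{uv}} .$$

Substituting and integrating over $u$ proves (A1).

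A partition into consecutive blocks divides $[0,1)$ into intervals of lengths $\ell_b$. If $z(u)$ is the right endpoint of the interval containing $u$, then

$$\iint_{u<v}\frac{\mathbf 1\{u,v\text{ in different blocks}\}}{v-u}\,du\,dv=\int_0^1\ln\frac{1-u}{z(u)-u}\,du=-\sum_b\ell_b\ln\ell_b .$$

The right-hand side is at most the logarithm of the number of blocks. Under the hypothesis of (10), the mean of the indicator is at least $1-\rho(u,v)^2$. Averaging over the partition, and using (A1) and Jensen's inequality, gives (10).

## Appendix B. The quenched average at small noise

Take a motif whose small noise capacity is within $\varepsilon$ of the optimum. Replace it by the best of the finitely many motifs of size $N$ that use only its parameter values. Then $Z(\boldsymbol n)\le Z$ whenever $\sum_in_i=N$.

Apply (7) to the motif in which target $j$ is replaced by a second copy of target $i$. This gives $\sqrt2\,w_i\le w_i+w_j$. Any two shares therefore differ by a factor at most $1+\sqrt2$, so

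$$\frac1{3N}\le w_i\le\frac3N .$$

Now sample the $N$ labels *uniformly*, and let $V=\sum_iw_i\sqrt{n_i}$. Then $\langle V\rangle=\kappa_N\in[1-1/e,1]$ and $V\ge1/(3N)$. Changing one draw changes $V$ by at most $3/N$.

McDiarmid's inequality [15] states that a function of $N$ independent variables with single-variable differences at most $b$ deviates from its mean by $s$ or more with probability at most $2e^{-2s^2/(Nb^2)}$. Here it gives

$$\operatorname{Var}V\le9/N,\qquad\Pr(V<1/2)\le2e^{-N/450}.$$

We also have

$$\ln V\ge\ln\kappa_N+\frac{V-\kappa_N}{\kappa_N}-2(V-\kappa_N)^2-\ln(3N)\,\mathbf 1_{V<1/2}.$$

For $V\ge1/2$ this follows from Taylor's formula. For $V<1/2$ it holds because the first three terms on the right are nonpositive. Averaging,

$$\langle\ln V\rangle\ge\ln\kappa_N-\frac{18}N-2\ln(3N)\,e^{-N/450}.$$

Together with (7), and after letting $\varepsilon\to0$, this gives $G_N^{\rm sn}\le-\log\kappa_N+c/N$.

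Finally, $\mathrm{Bin}(N,1/N)$ converges to a Poisson variable of mean one, and its square root has second moment one. Hence $\kappa_N\to e^{-1}\sum_{k\ge1}\sqrt k/k!$, which completes the proof of Theorem 1.
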